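# Agnostic Online Learning with Few Linear Separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David, Pál and Shalev-Shwartz [2009] showed that an online learner can compete with the number of $\mu$-margin mistakes of the best linear separator, whereas the classical Perceptron bounds pay the hinge loss. Their predictor mixes a very large number of experts. We study how far it can be simplified. A learner has *width* $k$ if each prediction is an arbitrary, possibly randomized, function of $k$ linear measurements of the instance, and the measurements are determined by the past examples. Let $\mu\le1/6$ and $d=1/\mu^2$. In infinite dimension, the best competitive ratio at width $k$ is $1+\Theta(d/k)$ for $k\ge d$. For $k\le d$ it is of order $\sqrt{d/k}$, up to a factor $\sqrt{\ln(e+d/k)}$, and a majority vote of $k$ separators attains it up to a factor polylogarithmic in $1/\mu$. Every fixed width forces linear regret. For a large number of rounds $T$, the known regret bound $O(\sqrt{dT\ln T})$ is attainable exactly when the width is $\Omega(\sqrt{dT/\ln T})$. Finally, deterministic learners of a fixed width can compete with a locally bounded loss, for separators of every norm, if and only if that loss dominates a hinge loss.

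## 1 Introduction

This paper concerns the form that an online predictor must have in order to compete with a large margin separator on arbitrary data. In each of $T$ rounds the learner receives a vector $x_t$ of norm at most one, predicts its label, and is shown the label $y_t\in\{-1,+1\}$. Its expected number of mistakes, $M$, is compared with

$$M^\star=\min_{\|w\|\le1}\big|\{t:\ y_t\langle w,x_t\rangle<\mu\}\big| .$$

The Perceptron predicts with one separator, and its mistakes are bounded in terms of the hinge loss of the competitor (see Mohri and Rostamizadeh [2013]). One example can have hinge loss $1+1/\mu$, so the resulting guarantee is roughly $M\le(1+1/\mu)M^\star$. Ben-David et al. [2009, Corollary 6] removed this factor. With $d=1/\mu^2$, their bound on the margin-based Littlestone dimension, they proved

$$M\le M^\star+\sqrt{dT\ln(T)/2}. \tag{1}$$

They attribute the prevalence of the hinge loss to the reliance of earlier algorithms on convexity. Their learner, however, departs from the Perceptron in a second respect: it combines about $T^d$ experts. Could (1) be achieved by one separator, a small committee, or a narrow neural network, if training is allowed to be non-convex and arbitrarily expensive?

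In batch learning one separator suffices, since one can minimize the empirical number of margin mistakes. The closest lower bounds accordingly restrict the training method. Ben-David et al. [2012] showed that the hinge loss is essentially the best convex surrogate, and Daniely et al. [2014] proved a bound of nearly $1/\mu$ for efficient kernel methods with convex surrogates. In online learning, Rakhlin et al. [2015] and Montasser et al. [2025] gave further margin bounds, and Alon et al. [2021] found the optimal regret for binary classes. These works do not restrict the size of the predictor. Hanneke et al. [2021] showed that sparse majority votes achieve nearly optimal mistake bounds in the realizable case. We know of no earlier trade-off between the number of separators and the ability to compete with $M^\star$.

Our first contribution is such a trade-off, tight up to a logarithmic factor. Its behavior changes when the number of separators reaches $d$. The lower bounds are elementary and allow unlimited time and memory. Most of the work lies in showing that they are nearly attained.

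Our second contribution is that the multiplicative guarantee is nearly attained by an unweighted majority vote.

Our third contribution is a description of the losses, convex or not, that can appear in the mistake bound of a deterministic learner with a fixed number of separators. The minimal ones are the hinge losses. Their role in online learning therefore has a reason independent of computation.

### 1.1 Outline of Our Main Results

Let $\mathbb B$ be the unit ball of a real Hilbert space of dimension $n\le\infty$, and let $0<\mu\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write

$$d=1/\mu^2,\qquad \Delta_T=4d+\sqrt{2dT\ln(2T+1)} .$$

A learner has **width $k$** if, before round $t$, it chooses a linear map $A_t$ into $\mathbb R^k$ and a function $g_t:\mathbb R^k\to[0,1]$, and then predicts $+1$ with probability $g_t(A_tx_t)$. The pair $(A_t,g_t)$ may be any function of $T$, $\mu$ and the past examples. The learner is *deterministic* if $g_t$ takes values in $\{0,1\}$.

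The definition covers any rule for combining $k$ separators. It also covers any deterministically trained network, of any depth, that reads its input through $k$ first-layer units. It does not cover measurements drawn at random and hidden from the environment. Section 6 explains why this exclusion is necessary.

**Competitive ratio.** Let $R(k,\mu,n)$ be the infimum of the numbers $r$ for which a width-$k$ learner guarantees $M\le rM^\star+o(T)$. The $o(T)$ term must be uniform over sequences.

**Theorem 1.** *If $\mu\le1/6$ and $17k\le n\le\infty$, then*

$$c\min\Big\{\frac nk,\ \sqrt{\frac dk},\ \frac dk\Big\}\ \le\ R(k,\mu,n)-1\ \le\ C\min\Big\{\frac nk\ln\frac{en}k,\ \sqrt{\frac dk\ln\Big(e+\frac dk\Big)},\ \frac dk\Big\}.$$

In high dimension, then, the Perceptron's ratio of order $1/\mu$ is optimal among learners of constant width. Width $\Theta(d)$ is necessary and sufficient for a constant ratio.

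**Regret.** Under the same assumptions, no fixed width brings the ratio down to one.

**Theorem 2.** *If $\mu\le1/6$ and $n\ge17k$, then for every width-$k$ learner and every $T$ there is a sequence on which*

$$M-M^\star\ge c\min\{1,d/k\}\,T .$$

*For all $\mu,n,k$, some width-$k$ learner guarantees $M-M^\star\le 4dT/k+\Delta_T$.*

For $\mu\le1/6$, $n=\infty$ and $T$ large compared with $d$, the least width that achieves the regret in (1) up to a constant factor is therefore $\Theta(\sqrt{dT/\ln T})$.

**Majority votes.** The upper bounds above use complicated functions $g_t$. For the ratio, a simple one does nearly as well.

**Theorem 3.** *For all $\mu,n,k$, there is a deterministic width-$k$ learner that predicts by an unweighted majority vote of $k$ homogeneous linear separators and guarantees*

$$M\le C\Big(1+\sqrt{d/k}\,\ln^{3/2}(4/\mu)\Big)(M^\star+\Delta_T).$$

**General losses.** One might hope for a non-convex loss that lies between the hinge loss and the margin-mistake loss and is attainable at small width. If the bound must hold for competitors of every norm, there is none for deterministic learners.

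**Theorem 4.** *Let $n=\infty$, fix $k\ge1$, and let $\ell:\mathbb R\to[0,\infty)$ be bounded on bounded sets. The following are equivalent.*

1. *For every $B>0$, some deterministic width-$k$ learner guarantees*
$$M\le\inf_{\|w\|\le B}\sum_{t=1}^T\ell(y_t\langle w,x_t\rangle)+o(T).$$
2. *There is $\beta\in\mathbb R$ such that $\ell(s)\ge\max\{0,1-\beta s\}$ for all $s$.*

## 2 Background: Experts That Hold Vectors

We adapt the expert construction of Ben-David et al. [2009], in which an expert guesses the rounds where a base algorithm needs correcting. Our base algorithm is of Perceptron type, so each expert holds a vector before it sees the instance.

An *$h$-update* of $v\in\mathbb B$ by $x\in\mathbb B$ with sign $s$ replaces $v$ by the projection of $v+shx$ onto $\mathbb B$.

**Lemma 5.** *Fix $w\in\mathbb B$ and start from $v=0$. Suppose that $h$-updates are made only by vectors $x$ with $|\langle w-v,x\rangle|>h$, using the sign of this inner product. Then at most $1/h^2$ updates are made.*

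*Proof.* Projection onto $\mathbb B$ does not increase the distance to $w$. Each update therefore decreases $\|w-v\|^2$ by at least $2h^2-h^2=h^2$. ∎

Put $\alpha=\mu/2$. An expert is specified by a set of at most $4d$ rounds and a sign for each of them. It starts from $0$ and makes an $\alpha$-update by $x_t$ at the end of each specified round. There are $N\le(2T+1)^{4d}$ experts. An expert holding $v$ has loss $1$ if $y_t\langle v,x_t\rangle<\alpha$, and loss $0$ otherwise.

By Lemma 5, for each $w\in\mathbb B$ some expert satisfies $|\langle w-v,x_t\rangle|\le\alpha$ on all but $4d$ rounds. The best expert thus has loss at most $M^\star+4d$.

Run exponential weights on these experts. Let $\pi_t$ be the resulting distribution of their vectors at the start of round $t$, and set

$$\mathrm{err}_t(x,y)=\pi_t\{w:\ y\langle w,x\rangle<\alpha\}.$$

The distribution $\pi_t$ is finitely supported and is determined by the past examples. With learning rate $\sqrt{8\ln(N)/T}$, exponential weights has regret at most $\sqrt{T\ln(N)/2}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Hence

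$$\sum_{t=1}^T\mathrm{err}_t(x_t,y_t)\le M^\star+\Delta_T. \tag{2}$$

All our upper bounds come from compressing $\pi_t$ into $k$ vectors.

For a finitely supported distribution $\pi$ on $\mathbb B$, we write $F_z(w)=\langle w,z\rangle$, $\bar w=\mathbb E_\pi w$ and $\Sigma=\mathbb E_\pi ww^\top$. Norms of $F_z$ are taken with respect to $\pi$. Given $\lambda>0$, let $P$ be the projection onto the eigenspaces of $\Sigma$ with eigenvalue at least $\lambda$. Negative powers of $\Sigma$ are used only on the range of $P$. Then

$$\|F_{Pz}\|_2\le\|F_z\|_2,\qquad \|F_{(I-P)z}\|_2\le\sqrt\lambda\,\|z\|. \tag{3}$$

Since $F_z$ depends only on the projection of $z$ onto the span of the support, arguments about $\pi$ can be carried out in finite dimension.

## 3 Learning with $k$ Linear Measurements

We first reduce the upper bounds to a geometric question and answer it. We then prove the lower bounds.

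### 3.1 An Expert Algorithm of Width $k$

**Definition 6.** *The $\alpha$-depth of a subspace $V$ with respect to $\pi$ is $\inf_{z\in V\cap\mathbb B}\pi\{F_z<\alpha\}$.*

If the kernel of $A$ has large depth, then two instances with the same measurements cannot be confidently given opposite labels by nearly all of $\pi$.

> **Algorithm 1**
>
> **input:** width $k$; attainable depth $\delta>0$
>
> **for** $t=1,\dots,T$
>
> 1. compute $\pi_t$ as in Section 2
> 2. choose $A_t$ into $\mathbb R^k$ whose kernel has $\alpha$-depth at least $\delta$ with respect to $\pi_t$
> 3. set $g_t(a)=\min\big\{1,\ \delta^{-1}\inf\{\mathrm{err}_t(x,-1):x\in\mathbb B,\ A_tx=a\}\big\}$
> 4. receive $x_t$, predict $+1$ with probability $g_t(A_tx_t)$, and receive $y_t$

**Lemma 7.** *Algorithm 1 guarantees $\delta M\le M^\star+\Delta_T$.*

*Proof.* Let $x,x'\in\mathbb B$ satisfy $A_tx=A_tx'$, so that $z=(x-x')/2$ lies in $\ker A_t\cap\mathbb B$. If $\langle w,z\rangle<\alpha$, then $\langle w,x\rangle<\alpha$ or $-\langle w,x'\rangle<\alpha$. Therefore

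$$\mathrm{err}_t(x,+1)+\mathrm{err}_t(x',-1)\ge\delta .$$

Taking the infimum over $x'$ gives $1-g_t(A_tx)\le\mathrm{err}_t(x,+1)/\delta$. The inequality $g_t(A_tx)\le\mathrm{err}_t(x,-1)/\delta$ holds by definition. The probability of a mistake in round $t$ is thus at most $\mathrm{err}_t(x_t,y_t)/\delta$, and (2) applies. ∎

### 3.2 Deep Subspaces

We use two known theorems.

**Low $M^*$ estimate** [Pajor and Tomczak-Jaegermann, 1986]. Let $\mathcal C$ be a bounded symmetric convex subset of a finite-dimensional Euclidean space, and let $\gamma$ be a standard Gaussian vector. For each $k\ge1$ there is a subspace $E$ of codimension at most $k-1$ such that every vector in $\mathcal C\cap E$ has norm at most $Ck^{-1/2}\,\mathbb E\sup_{v\in\mathcal C}\langle\gamma,v\rangle$.

**Radial isotropy** [Forster, 2002]. Let $w$ be uniform on a finite set of at least $n$ vectors in $\mathbb R^n$, any $n$ of which are linearly independent. There is an invertible matrix $G$ such that $Gw/\|Gw\|$ has second moment matrix $I/n$.

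A function with mean zero that is rarely negative has an $L_1$ norm much smaller than its $L_2$ norm. The next lemma excludes such functions, unless they come largely from the small eigenvalues of $\Sigma$. The argument follows the usual proof of the width bound of Garnaev and Gluskin [1984].

**Lemma 8.** *There is an absolute constant $C_1$ such that the following holds. Let $0<\delta\le1/e$ and $\lambda=C_1\delta\ln(1/\delta)/k$. There is a subspace $V$ of codimension at most $k$ on which $\mathbb E_\pi F_z=0$, and such that*

$$z\in V,\quad\pi\{F_z<0\}\le\delta\quad\Longrightarrow\quad\|F_z\|_2\le2\|F_{(I-P)z}\|_2 .$$

*Proof.* Let

$$\mathcal C=\{\Sigma^{1/2}Pz:\ \|F_z\|_2\le1,\ \|F_z\|_1\le2\sqrt\delta\}.$$

Put $\psi(w)=\langle w,\Sigma^{-1/2}P\gamma\rangle$ and $\tau=\sqrt{2\ln(1/\delta)/\lambda}$. For $z$ as in the definition of $\mathcal C$,

$$\langle\gamma,\Sigma^{1/2}Pz\rangle=\mathbb E_\pi[\psi F_z]\le2\sqrt\delta\,\tau+\|(|\psi|-\tau)_+\|_2 .$$

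For each $w$, the variable $\psi(w)$ is a centered Gaussian of variance at most $1/\lambda$. Consequently

$$\mathbb E_\gamma(|\psi(w)|-\tau)_+^2\le\lambda^{-1}e^{-\lambda\tau^2/2}=\delta/\lambda .$$

It follows that

$$\mathbb E\sup_{v\in\mathcal C}\langle\gamma,v\rangle\le4\sqrt{\delta\ln(1/\delta)/\lambda}=4\sqrt{k/C_1}.$$

For large $C_1$, the low $M^*$ estimate gives a subspace $E$ of codimension at most $k-1$ such that $\mathcal C\cap E$ has radius at most $1/2$. Define

$$V=\{z:\ \mathbb E_\pi F_z=0,\ \Sigma^{1/2}Pz\in E\}.$$

If $z\in V$ and $\pi\{F_z<0\}\le\delta$, then by Cauchy–Schwarz,

$$\|F_z\|_1=2\,\mathbb E_\pi(F_z)_-\le2\sqrt\delta\,\|F_z\|_2. \tag{4}$$

By homogeneity, $\|F_{Pz}\|_2=\|\Sigma^{1/2}Pz\|\le\frac12\|F_z\|_2$. The triangle inequality completes the proof. ∎

**Lemma 9.** *Let $\pi$ be finitely supported on $\mathbb B$, and put $\kappa=k\alpha^2$. For each of the following values, some subspace of codimension at most $k$ has $\alpha$-depth at least that value:*

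*(a) $1-1/\kappa$;*

*(b) $c\sqrt{\kappa/\ln(e+1/\kappa)}$, provided $\kappa\le2$;*

*(c) $ck/(n\ln(en/k))$, provided $k\le n<\infty$.*

*Proof.* (a) Take the orthogonal complement of the top $k$ eigenvectors of $\Sigma$. Since $\operatorname{tr}\Sigma\le1$, every $z\in\mathbb B$ in this subspace has $\|F_z\|_2^2\le1/k$. Markov's inequality gives $\pi\{F_z\ge\alpha\}\le1/\kappa$.

(b) Apply Lemma 8 with $\delta$ equal to the stated value. Suppose that $z\in V\cap\mathbb B$ and $\pi\{F_z<\alpha\}\le\delta$. By (3), (4) and Lemma 8,

$$\alpha/2\le\|F_z\|_1\le4\sqrt{\delta\lambda}=4\delta\sqrt{C_1\ln(1/\delta)/k}.$$

On the other hand, $\ln(1/\delta)\le(1+\ln(1/c))\ln(e+1/\kappa)$. The right side is therefore at most $4c\sqrt{C_1(1+\ln(1/c))}\,\alpha$. This is a contradiction when $c$ is small.

(c) For a large integer $J$, replace each atom $w$ by $\lfloor J\pi(w)\rfloor$ points within distance $\alpha/2$ of it. Choose the points so that any $n$ of them are linearly independent, and let $\pi'$ be uniform on them. The points replacing $w$ have total mass at most $2\pi(w)$, so

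$$\pi'\{F_z<0\}\le2\pi\{F_z<\alpha\}\qquad(z\in\mathbb B).$$

Let $G$ put $\pi'$ in radial isotropic position. Apply Lemma 8 to the distribution of $Gw/\|Gw\|$, with $\delta$ equal to twice the stated value. For small $c$ we have $\lambda\le1/n$, so $P=I$. Every nonzero $\tilde z$ in the resulting subspace $\tilde V$ therefore has $\pi'\{\langle Gw,\tilde z\rangle<0\}>\delta$. Hence $G^\top\tilde V$ has $\alpha$-depth at least $\delta/2$ with respect to $\pi$. ∎

We can now prove the upper bounds. Here $\kappa=k/(4d)$, and Lemma 7 gives $R\le1/\delta$ for every attainable depth $\delta>0$.

If $k\ge8d$, part (a) gives $R-1\le8d/k$, and $d/k$ is the smallest of the three terms in Theorem 1. If $k<8d$, parts (b) and (c) give the first two terms, and the second term is at most $Cd/k$. This proves the upper bound of Theorem 1.

The upper bound of Theorem 2 is trivial for $k\le4d$. Otherwise take $\delta=1-4d/k$. Lemma 7 gives

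$$M-M^\star\le(1-\delta)M+\Delta_T\le4dT/k+\Delta_T .$$

### 3.3 Two Lower Bounds

In both constructions we fix a finite family of competitors. Each example is chosen to cost the learner more than it costs the average competitor, in the spirit of the approximate fingerprints of Angluin [1990]. The examples are hidden in the kernel of the measurements, a standard device of information-based complexity [Traub et al., 1988]. Since $(A_t,g_t)$ depends only on past examples, the entire sequence can be fixed before the game.

We begin with an extreme point argument of the kind used by Beck and Fiala [1981].

**Lemma 10.** *Let $A:\mathbb R^m\to\mathbb R^k$ be linear and let $a,b>0$. There is $z\in[-a,b]^m$ with $Az=0$ and $\|z\|^2\le mab$, such that at most $mb/(a+b)$ coordinates equal $-a$, at most $ma/(a+b)$ equal $b$, and at most $k+1$ lie strictly between.*

*Proof.* Let $z$ be an extreme point of the nonempty polytope

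$$\Big\{z\in[-a,b]^m:\ Az=0,\ \sum_iz_i=0\Big\}.$$

If more than $k+1$ coordinates were strictly between the endpoints, some nonzero vector supported on them would satisfy all $k+1$ equations. Moving by small multiples of it in both directions would contradict extremality.

The other two counts follow from $\sum_i(b-z_i)=mb$ and $\sum_i(z_i+a)=ma$, whose terms are nonnegative. Finally,

$$0\le\sum_i(z_i+a)(b-z_i)=mab-\|z\|^2 .\qquad∎$$

**Lemma 11.** *Let $m=\min\{n,\lfloor\sqrt{kd}\rfloor\}$. For every width-$k$ learner there is a sequence with $M\ge T/2$ and $M^\star\le3kT/m$.*

*Proof.* The competitors are orthonormal vectors $e_1,\dots,e_m$. In round $t$, apply Lemma 10 to the restriction of $A_t$ to their span, with $b=\mu$ and $a=1/(m\mu)$. Then $\|z\|\le1$, and the number of coordinates below $\mu$ is at most

$$m^2\mu^2+k+1\le3k .$$

Set $y_t=+1$ if $g_t(0)\le1/2$ and $y_t=-1$ otherwise, and let $x_t=y_tz$. Since $A_tx_t=0$, the learner errs with probability at least $1/2$. Since $y_t\langle e_i,x_t\rangle=z_i$, at most $3k$ competitors make a margin mistake. Sum over rounds and average over competitors. ∎

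This bound becomes uninformative when $k$ is of order $d$. The second construction applies to all $k$. It uses two indistinguishable instances. All competitors agree on the first, and a small minority confidently dissents on the second.

**Lemma 12.** *Let $\mu\le1/6$, $n\ge17k$ and $s=\min\{k,\lfloor d/34\rfloor\}$. For every width-$k$ learner there is a sequence with $M-M^\star\ge sT/(64k)$.*

*Proof.* Note that $s\ge1$. Let $m=16k$ and take orthonormal vectors $e_0,\dots,e_m$. The competitors are $w_i=(e_0+e_i)/\sqrt2$ for $1\le i\le m$.

Fix a round. Within $W=\operatorname{span}(e_1,\dots,e_m)$, let $Q$ be the projection onto the orthogonal complement of $W\cap\ker A_t$. Its rank is at most $k$. A uniformly random $s$-element set $J\subseteq\{1,\dots,m\}$ contains a given index with probability $s/m$, and a given pair with probability at most $s^2/m^2$. Thus

$$\mathbb E\|Q\mathbf 1_J\|^2\le\frac sm\operatorname{tr}Q+\frac{s^2}{m^2}\|Q\mathbf 1\|^2\le\frac{sk+s^2}m\le\frac s8 .$$

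Choose $J$ with $\|Q\mathbf 1_J\|^2\le s/8$ and put $v=\mathbf 1_J-Q\mathbf 1_J$. Then $A_tv=0$ and $\|v\|^2\le s$. At most $s/2$ coordinates of $Q\mathbf 1_J$ exceed $1/2$, so at least $s/2$ coordinates of $v$ are at least $1/2$. Define

$$x^-=-\sqrt2\,\mu e_0,\qquad x^+=x^-+4\sqrt2\,\mu v .$$

Both vectors have squared norm at most $(2+32s)\mu^2\le1$. The learner predicts $+1$ on both with the same probability $p$. Moreover $\langle w_i,x^-\rangle=-\mu$ for all $i$, while $\langle w_i,x^+\rangle=\mu(4v_i-1)\ge\mu$ for at least $s/2$ indices.

If $p\ge s/(4m)$, present $(x^-,-1)$. The learner loses $p$ and every competitor loses $0$. Otherwise present $(x^+,+1)$. The learner loses more than $1-s/(4m)$ and the average competitor loses at most $1-s/(2m)$. In both cases the difference is at least $s/(4m)=s/(64k)$. ∎

Since $s\ge\min\{k,d/68\}$, Lemma 12 completes the proof of Theorem 2. As $M^\star\le T$, it also gives $R-1\ge c\min\{1,d/k\}$.

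Let $\Phi=\min\{n/k,\sqrt{d/k},d/k\}$. If $\Phi\le24$, the last inequality gives $R-1\ge c\Phi/24$. If $\Phi>24$, Lemma 11 gives $R\ge m/(6k)\ge\Phi/12$, and hence $R-1\ge\Phi/24$. This completes the proof of Theorem 1.

## 4 The Losses Attainable at Fixed Width

We now prove Theorem 4.

Assume condition 2 and run the Perceptron, which has width one. Its final vector is $v=\sum y_tx_t$, summed over the rounds with mistakes, and each mistake increases $\|v\|^2$ by at most one. Keeping only those rounds, we obtain for $\|w\|\le B$

$$\sum_t\ell(y_t\langle w,x_t\rangle)\ge M-\beta\langle w,v\rangle\ge M-|\beta|B\sqrt T .$$

This is condition 1.

Conversely, assume condition 1. Presenting $x_t=0$ with the label opposite to the prediction shows that $\ell(0)\ge1$.

Fix $a,b>0$ and $m$. Let $B=\sqrt{mab}$ and use the competitors $Be_1,\dots,Be_m$. In each round take $z$ from Lemma 10, let $y_t$ be opposite to the learner's prediction at $0$, and set $x_t=y_tz/B$. The learner errs in every round. The average competitor loses

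$$\frac1m\sum_i\ell(z_i)\le\frac{b\,\ell(-a)+a\,\ell(b)}{a+b}+\frac{k+1}m\sup_{[-a,b]}\ell$$

per round. Letting first $T$ and then $m$ tend to infinity, we get $b\,\ell(-a)+a\,\ell(b)\ge a+b$. Equivalently,

$$\frac{1-\ell(b)}b\le\frac{\ell(-a)-1}a\qquad\text{for all }a,b>0 .$$

Choose $\beta$ between the supremum of the left side and the infimum of the right side. Then $\ell(s)\ge1-\beta s$ for all $s$, which gives condition 2. ∎

## 5 Majority Votes

Our voters are means of small samples from $\pi$, as in the median-of-means analysis of Lugosi and Mendelson [2019]. Plain sample means lead to a ratio of order $d/k$ for $k\le d$. To obtain its square root, we sample only along the large eigenvalues of $\Sigma$ and use the exact mean in all other directions.

We use two standard inequalities [Boucheron et al., 2013, Chapters 2 and 11]. The letters $\sigma$ denote independent random signs.

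**Symmetrization and contraction.** If $u_1,\dots,u_k$ are bounded i.i.d. vectors, $K$ is a bounded set, and $\chi$ is $\Lambda$-Lipschitz, then

$$\mathbb E\sup_{x\in K}\Big[\frac1k\sum_j\chi(\langle u_j,x\rangle)-\mathbb E\chi(\langle u_1,x\rangle)\Big]\le2\Lambda\,\mathbb E\sup_{x\in K}\frac1k\sum_j\sigma_j\langle u_j,x\rangle. \tag{5}$$

**Bernstein's maximal inequality.** Suppose that each of $Z_1,\dots,Z_J$ is an average of $N$ independent centered variables, each bounded in absolute value by $b$ and of variance at most $v$. Then

$$\mathbb E\max_i|Z_i|\le C\Big(\sqrt{v\ln(2J)/N}+b\ln(2J)/N\Big). \tag{6}$$

**Lemma 13.** *There is an absolute constant $C_0$ such that the following holds. Let $0<\alpha\le1/2$, $q=\ln(2/\alpha)$, and*

$$m=\Big\lceil400\max\big\{1,\ C_0q^{3/2}/(\alpha\sqrt k)\big\}\Big\rceil .$$

*For every finitely supported $\pi$ on $\mathbb B$ there are vectors $u_1,\dots,u_k$ such that, whenever $x\in\mathbb B$ and $\pi\{F_x<\alpha\}\le1/(200m)$, more than half of the numbers $\langle u_j,x\rangle$ are positive.*

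*Proof.* Call such an $x$ *clear*. Put

$$\nu=\alpha/4,\qquad L=m\nu/100,\qquad\lambda=L\nu .$$

Then $L\ge\alpha$ and $L\sqrt k\ge C_0q^{3/2}$. If $L>1$, then $1/(200m)<\alpha/80000$, so $\langle\bar w,x\rangle>0$ for every clear $x$. In that case take all $u_j=\bar w$. From now on assume $L\le1$, so that $m\le400/\alpha$.

*Step 1: reducing the support.* Draw $m_0=\lceil(800m/\alpha)^2\rceil$ points from $\pi$. Apply (5) with $K=\mathbb B$ and the function $\chi$ that equals $1$ below $\alpha/2$, equals $0$ above $\alpha$, and is linear between. The right side of (5) is at most $4/(\alpha\sqrt{m_0})\le1/(200m)$. Hence some empirical distribution $\pi'$ satisfies

$$\pi'\{F_x<\alpha/2\}\le1/(100m)\qquad\text{for every clear }x .$$

Note that $\ln m_0\le Cq$. In the rest of the proof, $\bar w$, $\Sigma$, $P$ and all norms of functions refer to $\pi'$.

*Step 2: normalizing the instances.* Define

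$$K=\big\{x\in\mathbb B:\ \pi'\{F_x<0\}\le1/(100m),\ \ \mathbb E_{\pi'}\min\{(F_x)_+,L\}=\nu\big\}.$$

For a clear $x$ the truncated mean in this definition is at least $0.99\alpha/2\ge\nu$. By continuity, $sx\in K$ for some $s\in(0,1]$. Votes are unchanged by positive scaling, so it suffices to treat $x\in K$, and we may assume that $K$ is nonempty. For $x\in K$,

$$\mathbb E_{\pi'}\min\{|F_x|,L\}\le\nu+L/(100m)\le2\nu. \tag{7}$$

*Step 3: one instance.* Draw $N=km$ independent points $w_{ji}$ from $\pi'$ and set

$$u_j=\bar w+\frac1m\sum_{i=1}^mP(w_{ji}-\bar w).$$

Then

$$\langle u_j,x\rangle=\frac1m\sum_iF_x(w_{ji})-\frac1m\sum_i\langle w_{ji}-\bar w,(I-P)x\rangle .$$

Fix $x\in K$ and $j$, and consider three events.

- Some $F_x(w_{ji})$ is negative. This has probability at most $0.01$.
- The average of $\min\{(F_x(w_{ji}))_+,L\}$ is below $\nu/2$. Its mean is $\nu$ and its variance is at most $L\nu/m=\nu^2/100$, so this has probability at most $0.04$.
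- The last average in the display exceeds $\nu/4$. It is centered, with variance at most $\lambda/m=\nu^2/100$ by (3), so this has probability at most $0.16$.

If none of them occurs, then $\langle u_j,x\rangle\ge\nu/4$.

Now let $\chi$ equal $1$ below $0$, equal $0$ above $\nu/4$, and be linear between. Then $\mathbb E\chi(\langle u_j,x\rangle)\le0.21$. By (5), the supremum over $K$ of the fraction of nonpositive votes has expectation at most $0.21+8W/\nu$, where

$$W=\mathbb E\sup_{x\in K}\frac1k\sum_j\sigma_j\langle u_j,x\rangle .$$

It remains to prove that $W\le\nu/32$. This expectation will then be below $1/2$, so some choice of the $u_j$ will work.

*Step 4: all instances at once.* Put $\theta=\sqrt q/(L\sqrt k)\le1/(C_0q)$, and recall that $N=100kL/\nu$. Since $|F_x|\le1$ and $L\le1$, (7) gives $|\langle\bar w,x\rangle|\le2\nu/L$ on $K$. The leading term $\bar w$ of the $u_j$ thus contributes at most $2\nu/(L\sqrt k)\le2\nu\theta$ to $W$. Symmetrizing the other terms, conditionally on the $\sigma_j$, gives

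$$W\le2\nu\theta+2\,\mathbb E\sup_{x\in K}|\langle\xi,x\rangle|,\qquad\xi=\frac1N\sum_{j,i}\sigma_{ji}Pw_{ji}. \tag{8}$$

We chain in the seminorm

$$\|z\|_*=\max_{w\in\operatorname{supp}\pi'}\max\{|\langle w,z\rangle|,\ |\langle Pw,z\rangle|\}.$$

For $h\le1$, the set $K$ has an $h$-net, contained in $K$, whose cardinality has logarithm at most $Cq/h^2$. This follows by the argument of Zhang [2002]. To approximate $x$, start from $0$ and make $h/2$-updates by any of the at most $2m_0$ vectors $w,Pw$ on which the error exceeds $h/2$. By Lemma 5 the process stops at one of at most $(4m_0+1)^{4/h^2}$ points. Moving these centers into $K$ at most doubles the radius.

Suppose that $x,x'\in K\cup\{0\}$ and $\|x-x'\|_*\le h$, where $h\ge L$. On the support of $\pi'$,

$$|F_{x-x'}|\le\frac hL\big(\min\{|F_x|,L\}+\min\{|F_{x'}|,L\}\big).$$

Together with (3) and (7), this gives

$$\|F_{x-x'}\|_1\le4\nu h/L,\qquad\|F_{P(x-x')}\|_2^2\le4\nu h^2/L. \tag{9}$$

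Let $h_r=2^{-r}$, and let $r^*$ be the largest $r$ with $h_r\ge L$. Then $r^*\le2q$. For $x\in K$, let $x^{(0)}=0$ and let $x^{(r)}$ be a nearest point of the $h_r$-net. The differences $x^{(r)}-x^{(r-1)}$ have seminorm at most $3h_r$, and the logarithm of their number is at most $Cq/h_r^2$. For $1\le r\le r^*$, (6) and (9) yield

$$\mathbb E\sup_{x\in K}|\langle\xi,x^{(r)}-x^{(r-1)}\rangle|\le C\Big(\sqrt{\frac{\nu q}{LN}}+\frac q{h_rN}\Big)\le C\nu(\theta+\theta^2).$$

The remainder $z=x-x^{(r^*)}$ is where the projection is needed. Since $h_{r^*}<2L$, (9) gives $\|F_z\|_1\le8\nu$. Put $\psi(w)=\langle w,\Sigma^{-1}\xi\rangle$. Then

$$|\langle\xi,z\rangle|=|\mathbb E_{\pi'}[\psi F_z]|\le8\nu\max_{w\in\operatorname{supp}\pi'}|\psi(w)| .$$

For each $w$, $\psi(w)$ is the average of the $N$ variables $\sigma_{ji}\langle w,\Sigma^{-1}Pw_{ji}\rangle$. They are bounded by $1/\lambda$ and have variance $\langle w,\Sigma^{-1}Pw\rangle\le1/\lambda$. As $N\lambda=100kL^2$, (6) gives $\mathbb E\max_w|\psi(w)|\le C(\theta+\theta^2)$.

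Adding the $r^*$ levels and the remainder in (8), we obtain $W\le Cq\nu\theta\le C\nu/C_0$, where $C$ does not depend on $C_0\ge1$. This is at most $\nu/32$ for large $C_0$. ∎

To prove Theorem 3, apply Lemma 13 to $\pi_t$ with $\alpha=\mu/2$. Predict $+1$ exactly when more than half of the $\langle u_j,x_t\rangle$ are positive. If the prediction is wrong, then $y_tx_t$ is not clear, so $\mathrm{err}_t(x_t,y_t)>1/(200m)$. By (2), $M\le200m(M^\star+\Delta_T)$, as required. ∎

## 6 Extensions and Discussion

One separator is enough to learn a large margin separator from realizable sequences or from independent samples. On arbitrary sequences in high dimension, a constant competitive ratio takes about $1/\mu^2$ separators, and vanishing regret takes a number that grows with the horizon.

**Adaptive measurements.** The lower bounds remain valid if each of the $k$ measurements of $x_t$ is chosen according to the answers to the earlier ones. Let $A_t$ consist of the measurements that would be made on $0$, or on $x^-$ in Lemma 12. Adding a vector from its kernel changes none of the answers. In particular, the bounds cover linear decision trees of depth $k$.

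**Randomized training.** The lower bound constructions also apply to randomly chosen $(A_t,g_t)$ if the environment sees this pair before choosing the example. They cannot extend to unrestricted hidden randomness. A learner that secretly draws one separator from $\pi_t$ in each round has regret at most $\Delta_T$, by (2).

**Relation to centerpoints.** Lemma 9(b) is a dimension-free centerpoint theorem for flats. Dimension-free theorems for points were proved by Adiprasito et al. [2020]. Bukh et al. [2010] conjectured that every finite set in $\mathbb R^n$ admits a $k$-flat such that each closed halfspace containing the flat contains at least a fraction $(k+1)/(n+k+1)$ of the set. Lemma 9(c) gives this order of magnitude in our setting, up to a logarithm.

**Computational complexity.** Our upper bounds limit the size of the predictor only. The learners of Sections 3 and 5 maintain $T^{O(d)}$ experts, and we make no claim that they are efficient.

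**Open questions.** We have not closed the logarithmic gaps in Theorems 1 and 3. We also do not know whether the regret of Theorem 2 can be attained when the probability of predicting $+1$ must be a weighted average of the votes of $k$ separators.
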